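# On the admissible growth of the penalty parameter in hyperbolic and other scale-invariant augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [E. G. Birgin, G. Haeser, N. Maculan and L. Mallma Ramirez, *On the global convergence of a general class of augmented Lagrangian methods*, 2024], the hyperbolic augmented Lagrangian method is shown to find a KKT point under a constraint qualification, provided that its primal sequence converges. We remove this proviso for convex problems and find that the outcome depends on how fast the penalty parameter grows. With the usual rule, which multiplies the parameter by $\gamma$ when progress is insufficient, the method fails for every $\gamma>1$ on some convex problem with Lipschitz gradient and only bound constraints. On the other hand, for convex problems with $p$ constraints and a Slater point, and with accurately solved subproblems, any $\gamma\le 1+c/p$ yields optimal dual limit points and asymptotically optimal primal averages. The order $1/p$ is sharp. These results hold for a whole class of scale-invariant augmented Lagrangians. Under the same assumptions, a different rule admits any $\gamma$ and gives asymptotically linear convergence of the values. Finally, on feasible linear programs of full column rank, the hyperbolic method with exact subproblems converges to the analytic center of the solution set for every $\gamma\le10$, regardless of dimension and degeneracy.

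**Key words:** Convex optimization, augmented Lagrangian methods, hyperbolic penalty, global convergence, counterexamples.

**AMS subject classifications:** 90C25, 90C30, 65K05.

## 1 Introduction

Most implementations of augmented Lagrangian methods multiply the penalty parameter by a fixed factor $\gamma>1$ whenever feasibility and complementarity do not improve enough. For the Powell-Hestenes-Rockafellar (PHR) method on a convex problem this rule is harmless. That method is a dual proximal point algorithm, and any penalty parameters bounded away from zero may be used [12]. Without convexity, the classical method may have non-stationary limit points [5], which is one reason for safeguarding the multipliers [1, 2].

Birgin, Haeser, Maculan and Mallma Ramirez [3] developed a theory that also covers Xavier's hyperbolic augmented Lagrangian [16], which admits no safeguarded version. Their theorem allows any growth of the penalty parameter, but assumes that the whole primal sequence converges. In their experiments the hyperbolic method often drives the penalty parameter to its upper limit, and their results for PHR lead them to recommend more conservative updates. Two questions remain. Does the hyperbolic method work when primal convergence is not assumed? If so, how fast may the penalty parameter grow?

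We answer both questions for convex problems. The first three results below hold for every scale-invariant augmented Lagrangian satisfying Assumption A0, with constants that do not depend on the problem.

- **The usual rule fails for every $\gamma>1$** (Theorem 4.1). There is a coercive convex $f$ with Lipschitz gradient for which the method, applied to minimizing $f(x)$ subject to $x\le0$, has no feasible limit point. Its multipliers converge to a non-optimal vector, and averaging does not help.
- **The critical factor is $1+\Theta(1/p)$**, where $p$ is the number of constraints. If $\gamma\le1+c/p$ and subproblems are solved accurately, every convex problem with a Slater point is solved, with primal convergence understood for averages (Theorem 2.1). If $p$ is large and $\gamma=1+C/p$, the method fails for some problem and initial multipliers (Theorem 4.2).
- **A different rule repairs the method** (Theorem 2.2). It increases the parameter only when a scaled complementarity residual is *small*. Under the assumptions of Theorem 2.1 on the problem and the tolerances, it admits any $\gamma$ and gives errors $O(e^{-ck/p})$.
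- **Linear programs have no such dependence on dimension** (Theorem 3.1). For the hyperbolic function with exact subproblems and $\gamma\le10$, both sequences converge to optimal points on every feasible linear program of full column rank on which the method is defined. This covers the values $\gamma=2$ and $\gamma=10$ tested in [3].

The closest earlier work is the following. The hyperbolic method is analyzed for convex problems in [7], and for non-convex problems with bounded penalty parameters in [6]. Augmented Lagrangians of the form considered here were studied by Matioli and Gonzaga [9] and, under the name Lagrangian transformation, by Polyak [10]. Both relate the dual iteration to Dikin's ellipsoids. Convergence is proved in [9] for a modified logarithmic barrier, which gives a Bregman proximal method, and in [10] with a fixed parameter. Our contribution concerns unbounded penalty parameters and penalty functions that are finite everywhere. We know of no earlier threshold or convex counterexample in this setting.

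There is an analogy with affine scaling for linear programming, which converges with step fraction $2/3$ [15] and may fail with $0.999$ [8]. Section 3 borrows two devices from that literature [14, 15]. Section 4 uses convex interpolation as in [13]; counterexamples for other algorithms were built by interpolation in [4].

Section 2 presents the algorithm and its global convergence theory. Section 3 treats linear programs. Section 4 contains the counterexamples, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms, and $v_+$ for the componentwise positive part of $v$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. Unnumbered constants $c,C>0$ may change from line to line.

## 2 A general scale-invariant augmented Lagrangian algorithm

Consider the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ g(x)\le0, \tag{1}$$
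where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are continuously differentiable. Let $f^*$ be its optimal value, $L(x;\mu):=f(x)+\mu^Tg(x)$, and $d(\mu):=\inf_xL(x;\mu)$. A vector $\mu\ge0$ is *dual optimal* if $d(\mu)=f^*$. We study the augmented Lagrangians
$$\mathcal L(x;\mu,\rho):=f(x)+\frac1\rho\sum_{i=1}^p\theta\big(\rho\mu_ig_i(x)\big). \tag{2}$$

This form is forced by independence of the units of measurement. A penalty term $P(y,\mu,\rho)$ is compatible with rescaling a constraint if $P(\lambda y,\mu/\lambda,\rho)=P(y,\mu,\rho)$ for all $\lambda>0$. It is compatible with rescaling the objective if $P(y,\lambda\mu,\rho/\lambda)=\lambda P(y,\mu,\rho)$. Together, these identities give $P(y,\mu,\rho)=P(\rho\mu y,1,1)/\rho$.

The following is assumed throughout the paper.

**Assumption A0** *The function $h:=\theta':\mathbb R\to(0,\infty)$ is continuous and strictly increasing, $h(t)\to0$ as $t\to-\infty$, and $h(t)=1+t+O(t^2)$ as $t\to0$.*

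The hyperbolic method corresponds to $\theta(t)=t+\sqrt{1+t^2}$. Other examples are $\theta(t)=e^t$ and $\theta(t)=\log(1+e^{2t})$.

**Algorithm 2.1:** *Scale-invariant augmented Lagrangian algorithm.*

**Step 0.** (Initialization) Choose $\mu^0>0$, $\rho_1>0$ and $\gamma>1$. Set $k\leftarrow1$.

**Step 1.** (Solve subproblem) Choose $\varepsilon_k\ge0$ and find $x^k$ with $\|\nabla\mathcal L(x^k;\mu^{k-1},\rho_k)\|\le\varepsilon_k$.

**Step 2.** (Update multipliers) For $i=1,\dots,p$, set $t_i^k:=\rho_k\mu_i^{k-1}g_i(x^k)$ and $\mu_i^k:=\mu_i^{k-1}h(t_i^k)$.

**Step 3.** (Update penalty parameter) Choose $\rho_{k+1}\in[\rho_k,\gamma\rho_k]$.

**Step 4.** (Continue) Set $k\leftarrow k+1$ and return to Step 1.

All statements concern runs in which Step 1 can always be carried out. Note that $\nabla\mathcal L(x^k;\mu^{k-1},\rho_k)=\nabla L(x^k;\mu^k)$. We consider two particular forms of Step 3. The first is the usual one, as stated in [3], and the second is the one we propose.

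**Step 3'.** Given $\tau\in[0,1)$, let $V_k:=\|g(x^k)_+\|_\infty$ and $C_k:=\max_i|\mu_i^kg_i(x^k)|$. Keep $\rho_{k+1}=\rho_k$ if $k=1$ or $\max\{V_k,C_k\}\le\tau\max\{V_{k-1},C_{k-1}\}$. Otherwise take $\rho_{k+1}=\gamma\rho_k$.

**Step 3''.** Given $\eta>0$, take $\rho_{k+1}=\gamma\rho_k$ if $\|t^k\|_1\le\eta$. Otherwise keep $\rho_{k+1}=\rho_k$.

In this section we make two more assumptions.

**Assumption A1** *The functions $f,g_1,\dots,g_p$ are convex and $g(\hat x)<0$ for some $\hat x$.*

**Assumption A2** *The numbers $\delta_k:=\varepsilon_k(1+\|x^k\|+\|x^{k+1}\|)$ satisfy $\sum_k\rho_k\delta_k<\infty$.*

Assumption A2 holds if the subproblems are solved exactly. It also holds if $\{x^k\}$ is bounded and $\sum_k\rho_k\varepsilon_k<\infty$. We write $\ell_k:=L(x^k;\mu^k)$, which equals $d(\mu^k)$ when $\varepsilon_k=0$.

**Definition 2.1** *A run of Algorithm 2.1* solves *problem (1) if the following hold.*

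*(i) $\ell_k\to f^*$, the sequence $\{\mu^k\}$ is bounded, and all its limit points are dual optimal.*

*(ii) For some weights $\lambda_k>0$ with $\Lambda_k:=\sum_{j\le k}\lambda_j\to\infty$, the averages $\bar x^k:=\Lambda_k^{-1}\sum_{j\le k}\lambda_jx^j$ satisfy $f(\bar x^k)\to f^*$ and $g(\bar x^k)_+\to0$.*

By Assumption A0, there are $c_0\in(0,1]$ and $C_0\ge1$, depending only on $h$, such that
$$t(h(t)-1)\ge c_0\min\{t^2,|t|\}\quad(t\in\mathbb R),\qquad \frac1{h(t)}\le1-t+C_0\,t(h(t)-1)\quad(|t|\le1). \tag{3}$$
Define
$$E_k:=\sum_{i=1}^pt_i^k\big(h(t_i^k)-1\big)=\rho_k\,g(x^k)^T(\mu^k-\mu^{k-1})\ge0.$$
If $\|t^k\|_1\ge\sigma$ with $\sigma\in(0,1]$, the components with $|t_i^k|\ge\sigma/(2p)$ carry at least half of $\|t^k\|_1$. Hence (3) gives
$$\|t^k\|_1\ge\sigma\quad\Longrightarrow\quad E_k\ge\frac{c_0\sigma}{4p}\|t^k\|_1. \tag{4}$$

The first lemma bounds the progress that the algorithm is still going to make, whether or not its limit is optimal.

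**Lemma 2.1** *Under Assumptions A1 and A2, $\{\mu^k\}$ is bounded, $\ell_k$ has a finite limit $\ell_\infty$, and $\ell_\infty\le d(z)\le f^*$ for every limit point $z$ of $\{\mu^k\}$. The numbers $G_k:=\ell_\infty-\ell_k+\sum_{j\ge k}\delta_j$ decrease to zero and satisfy*
$$G_{k-1}-G_k\ge E_k/\rho_k\quad(k\ge2),\qquad R_k:=\rho_kG_k\le\|t^k\|_1+o(1). \tag{5}$$

*Proof:* By convexity and Step 1,
$$\ell_k\le L(x;\mu^k)+\varepsilon_k\|x-x^k\|\quad\text{for all }x. \tag{6}$$
In particular,
$$\ell_{k-1}\le L(x^k;\mu^{k-1})+\delta_{k-1}=\ell_k-E_k/\rho_k+\delta_{k-1},$$
so $\ell_k-\sum_{j\ge k}\delta_j$ is nondecreasing. Taking $x=\hat x$ in (6) gives $\ell_k\le f(\hat x)+g(\hat x)^T\mu^k+o(1)$. Therefore $\ell_k$ converges, $\{\mu^k\}$ is bounded, and the first inequality in (5) holds. Passing to the limit in (6) gives $\ell_\infty\le d(z)$, and $d(z)\le f^*$ is weak duality.

For every large $k$, some limit point $z$ satisfies $0\le z\le2\mu^{k-1}$. Indeed, if there were infinitely many exceptions, a subsequence of them would converge to some $z$, and this $z$ would satisfy the inequality far enough along that subsequence. For such a $z$ we have $|z_i-\mu_i^{k-1}|\le\mu_i^{k-1}$, so
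$$\ell_\infty\le L(x^k;z)=\ell_k-E_k/\rho_k+g(x^k)^T(z-\mu^{k-1})\le\ell_k+\|t^k\|_1/\rho_k.$$
Since $\rho_k\sum_{j\ge k}\delta_j\le\sum_{j\ge k}\rho_j\delta_j\to0$, the second inequality follows. □

For the barrier $h(t)=1/(1-t)$ of [9], one has exactly $1/\mu_i^k=1/\mu_i^{k-1}-\rho_kg_i(x^k)$, so the constraint values telescope. In our class this identity holds only up to a multiplicative error. The next lemma shows that the accumulated error grows more slowly than $\rho_k$ if increases take place only when $R_k$ is small. Put
$$r:=\frac{c_0}{2C_0\gamma}.$$

**Lemma 2.2** *Suppose that Assumptions A1 and A2 hold, and that $R_k\le r$ for all large $k$ with $\rho_{k+1}>\rho_k$. Then the run solves (1), $R_k+E_k\le1$ for all large $k$, and*
$$|f(\bar x^k)-f^*|+\|g(\bar x^k)_+\|=O\big(k\rho_k^{-1/2}\big). \tag{7}$$

*Proof:* By (5),
$$R_k+E_k\le(\rho_k/\rho_{k-1})R_{k-1}. \tag{8}$$
It follows that $R_k+E_k\le\gamma r$ for all large $k$. Indeed, if $\rho_k$ is eventually constant, then $R_k\to0$. Otherwise the bound holds right after each late increase and persists until the next one. Since $\gamma r<c_0\le1$, (3) gives $\|t^k\|_\infty\le1$ for large $k$.

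Using (8) and $s-1\le\gamma\log s$ on $[1,\gamma]$, we obtain, for large $k$,
$$E_k\le R_{k-1}-R_k+\gamma r\log(\rho_k/\rho_{k-1}).$$
Because $C_0\gamma r\le1/2$, summation yields
$$\Pi_k:=\prod_{j\le k}(1+C_0E_j)=O(\rho_k^{1/2}).$$
Take $\lambda_k:=\rho_k/\Pi_k$. Then $\lambda_k\ge c\rho_k^{1/2}$, and so $\Lambda_k\to\infty$.

By the second inequality in (3), $1/\mu_i^k\le(1+C_0E_k)/\mu_i^{k-1}-\rho_kg_i(x^k)$ for large $k$. That is,
$$\lambda_kg_i(x^k)\le\frac1{\Pi_{k-1}\mu_i^{k-1}}-\frac1{\Pi_k\mu_i^k}.$$
Summing and using convexity, we get $\|g(\bar x^k)_+\|=O(1/\Lambda_k)$.

For the objective function, we have
$$f(x^k)=\ell_k-\frac{E_k+\sum_it_i^k}{\rho_k}\le\ell_\infty+e_k,\qquad e_k:=\sum_{j\ge k}\delta_j+\frac{\|t^k\|_1}{\rho_k}.$$
For large $k$, $\|t^k\|_1^2\le pE_k/c_0$. Since $E_k\le1$ and $E_k/\rho_k\to0$, we have both $e_k=O(1/\rho_k)$ and $e_k\to0$. As $\lambda_k\le\rho_k$, convexity gives $f(\bar x^k)\le\ell_\infty+O(k/\Lambda_k)$ and $\limsup f(\bar x^k)\le\ell_\infty$.

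The value $f^*$ is finite by Lemma 2.1, so Assumption A1 provides a dual optimal $w$. Then
$$f^*\le f(\bar x^k)+w^Tg(\bar x^k)\le f(\bar x^k)+O(1/\Lambda_k).$$
Thus $\ell_\infty=f^*$, and all assertions follow from these bounds and Lemma 2.1. □

**Theorem 2.1** *There is an integer $N_0$, depending only on $h$ and $\gamma$, with the following property. Suppose that Assumptions A1 and A2 hold, and that $\rho_{k+N_0p}\le\gamma\rho_k$ for all large $k$. Then the run solves (1), and $f^*-\ell_k\le1/\rho_k$ for all large $k$.*

*In particular, there is $c>0$, depending only on $h$, such that these conclusions hold under Assumptions A1 and A2 whenever $\gamma\le1+c/p$.*

*Proof:* Let $r':=r/\gamma^2$, $N_0:=\lceil32\gamma/(c_0r')\rceil$ and $N:=N_0p$. If $k$ is large and $R_k\ge r'$, then $\|t^k\|_1\ge R_k/2\ge r'/2$ by (5). So (4) and (5) give
$$G_{k-1}\ge\Big(1+\frac{c_0r'}{16p}\Big)G_k.$$

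Consider a block $mN<k\le(m+1)N$ with $m$ large. If $R_k\ge r'$ throughout the block, then $G_{mN}\ge2\gamma G_{(m+1)N}$, so $R_{(m+1)N}\le R_{mN}/2$. Otherwise $R_{(m+1)N}\le\gamma r'$. Hence $R_{mN}\le\gamma r'$ for all large $m$, and $R_k\le\gamma^2r'=r$ for all large $k$. Lemma 2.2 applies, and $f^*-\ell_k\le G_k\le1/\rho_k$.

For the last assertion, take the $N_0$ that corresponds to the factor $2$ and set $c:=(\log2)/N_0$. Then $(1+c/p)^{N_0p}\le2$. □

**Theorem 2.2** *Let $\gamma>1$ be arbitrary and use Step 3'' with $\eta\le r/2$. Under Assumptions A1 and A2, the run solves (1), and*
$$|\ell_k-f^*|+|f(\bar x^k)-f^*|+\|g(\bar x^k)_+\|=O(e^{-ck/p}).$$
*Here $c>0$ depends only on $h$, $\gamma$ and $\eta$, while the implied constant may depend on the problem and the run.*

*Proof:* At every late increase, (5) gives $R_k\le\eta+o(1)\le r$. So Lemma 2.2 applies.

Suppose that the parameter is kept at iterations $k_1,\dots,k_2$, with $k_1$ large. By (8), $\sum_{k=k_1}^{k_2}E_k\le R_{k_1}+E_{k_1}\le1$. By (4), each term of this sum is at least $c_0\eta^2/(4p)$. Thus there are at most $4p/(c_0\eta^2)$ such consecutive iterations, and $1/\rho_k=O(e^{-c'k/p})$ with $c'=c'(h,\gamma,\eta)>0$. The result follows from (7) and from $-\sum_{j\ge k}\delta_j\le f^*-\ell_k\le G_k\le1/\rho_k$. □

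## 3 The hyperbolic method on linear programs

In this section $h(t)=1+t/\sqrt{1+t^2}$, $f(x)=v^Tx$ and $g(x)=Ax-b$, where $A$ has rank $n$. The subproblems are solved exactly. If the first one has a solution, then so do all the others. Indeed, once $A^T\mu^{k-1}=-v$, the next objective function is a constant plus the coercive function $\sum_i\big((\mu_i^{k-1}g_i(x))^2+\rho_k^{-2}\big)^{1/2}$.

The relation $s=h(-a)$ is equivalent to $a=\chi(s)/\sqrt s$, where $\chi(s):=(1-s)/\sqrt{2-s}$. The function $s\chi(s)^2$ attains its maximum over $(0,1)$ at $s=(3-\sqrt5)/2$, which gives
$$a\,h(-a)<0.301\quad\text{for all }a\in\mathbb R. \tag{9}$$

**Lemma 3.1** *There is $c_1>0$ such that, for all $\bar a\in(0,3.04]$ and $a\in\mathbb R$, the numbers $m:=h(-\bar a)$ and $s:=h(-a)$ satisfy*
$$\bar a\,m\log(s/m)-a(s-m)\ge c_1(s-m)^2.$$

*Proof:* We have $1/20\le m<1$. Write $s=me^{2y}$. The left-hand side equals
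$$2\sqrt m\,\Big[\big(\chi(m)-\chi(s)\big)y-\chi(s)(\sinh y-y)\Big].$$
Since $-2\chi'(s)=(2-s)^{-1/2}+(2-s)^{-3/2}$, we have $-\chi'\ge\frac34\chi(0)$. So the first term in the brackets is at least $0.75\,\chi(0)(s-m)y$.

The product $\chi(s)(\sinh y-y)$ is positive only if $m<s<1$. In that case $0<y<3/2$, whence $\sinh y-y\le0.19y^3$. Moreover,
$$s-m\ge\frac{2y+2y^2+\frac43y^3}{20}\ge0.26\,y^2.$$
The product is therefore at most $0.74\,\chi(0)(s-m)y$ in all cases. To conclude, note that $(s-m)y\ge(s-m)^2/4$, because $s,m<2$. □

The *analytic center* of the solution set maximizes, over that set, the product of the slacks that do not vanish identically on it.

**Theorem 3.1** *Suppose that the linear program is feasible, $A$ has rank $n$, $\varepsilon_k=0$ for all $k$, and $\gamma\le10$. For any choices in Step 3, the sequence $(x^k,\mu^k)$ generated by the hyperbolic method converges to a strictly complementary KKT pair $(x^*,\mu^*)$. Moreover, $x^*$ is the analytic center of the solution set.*

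*Proof:* For $k\ge1$ we have $A^T\mu^k=-v$, so $\ell_k=L(x;\mu^k)=-b^T\mu^k$ for every $x$. If $g(x^*)=0$ for some $x^*$, then $(x^k,\mu^k)=(x^*,\mu^1)$ for $k\ge2$, the point $x^*$ is the only solution, and we are done. Otherwise $\Delta_k:=\ell_k-\ell_{k-1}=E_k/\rho_k>0$ for $k\ge2$. By feasibility, $\ell_k$ has a finite limit $\ell_\infty$. Let $G_k:=\ell_\infty-\ell_k>0$.

*The multipliers converge.* We use an inequality of the type introduced in [14]. The vector $\mu^k-\mu^{k-1}$ lies in $\ker A^T$ and has the sign pattern of $g(x^k)$. Consider the closed cone of all $u\in\ker A^T$ such that each $u_i$ is zero or has the sign of $g_i(x^k)$. On this cone, $-b^Tu=g(x^k)^Tu>0$ for $u\ne0$. There are finitely many such cones, so compactness gives $\|\mu^k-\mu^{k-1}\|\le C\Delta_k$. Hence $\mu^k$ converges to some $\mu^*$, and
$$\|\mu^k-\mu^*\|\le CG_k,\qquad G_k=g(x)^T(\mu^*-\mu^k)\ \text{ for all }x. \tag{10}$$

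Let $I:=\{i:\mu_i^*=0\}$ and $q:=|I|$. For $i\notin I$ we have $h(t_i^k)-1=O(\Delta_k)$, so $g_i(x^k)=O(\Delta_k)\to0$. For $i\in I$, write $a_i:=-t_i^k$ and $s_i:=h(-a_i)$, omitting the index $k$. Applying (10) at the indices $k-1$ and $k$, both with $x=x^k$, gives
$$\sum_{i\in I}a_i=\rho_kG_{k-1}\big(1+O(\Delta_k)\big),\qquad\sum_{i\in I}a_is_i=\rho_kG_k\big(1+O(\Delta_k)\big). \tag{11}$$

From now on $k$ is large. By (11), $q\ge1$ and the mean $\bar a$ of the $a_i$ is positive. By (9), (11) and $\rho_k\le10\rho_{k-1}$, we have $\bar a\le3.01+o(1)\le3.04$. The $a_i$ are bounded, by (3) and $E_k\le\rho_kG_{k-1}$.

*A potential function converges.* As in [15], define $\nu_i^k:=\mu_i^k/G_k$ for $i\in I$, and $\Phi_k:=\sum_{i\in I}\log\nu_i^k$. The $\nu_i^k$ are bounded above by (10). Let $m:=h(-\bar a)$ and $X:=\sum_Ia_is_i/(q\bar am)>0$. Summing the inequality of Lemma 3.1 over $I$, and using the boundedness of the $a_i$, we get
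$$\sum_{i\in I}\log\frac{s_i}m\ge q(X-1)+cD_k\ge q\log X+cD_k,\qquad D_k:=\frac1{\bar a}\sum_{i\in I}(a_i-\bar a)^2.$$
By (11), $mX=(G_k/G_{k-1})(1+O(\Delta_k))$. Therefore
$$\Phi_k-\Phi_{k-1}\ge cD_k-C\Delta_k.$$
It follows that $\Phi_k$ converges, the $\nu_i^k$ are bounded away from zero, and $\sum_kD_k<\infty$. In particular, $a_i-\bar a\to0$.

*Identification of the limit.* If $\sum_k\bar a$ were finite, the Cauchy-Schwarz inequality would give $\sum_k|a_i|<\infty$, contradicting $\mu_i^k\to0$. Hence $D_k/\bar a\to0$ along a subsequence, that is, $\beta_i:=a_i/\bar a\to1$ along it. By (11),
$$-g_i(x^k)=\frac{\beta_i\,(1+o(1))}{q\,\nu_i^{k-1}},\qquad i\in I. \tag{12}$$

Pass to a further subsequence with $\nu^{k-1}\to\nu^*>0$. Since $A$ has rank $n$, $x^k$ converges along it to a point $x^*$ with $g_i(x^*)=-1/(q\nu_i^*)$ for $i\in I$ and $g_i(x^*)=0$ for $i\notin I$. Thus $(x^*,\mu^*)$ is a strictly complementary KKT pair.

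For every solution $x$, (10) gives $-\sum_Ig_i(x)\nu_i^k=1$. In the limit, the ratios $g_i(x)/g_i(x^*)$, $i\in I$, have arithmetic mean one. Their product is then at most one, so $x^*$ is the analytic center. Taking $x=x^*$ shows that the ratios $\nu_i^k/\nu_i^*$ have arithmetic mean one for every $k$. Their geometric mean tends to one because $\Phi_k$ converges. Hence the whole sequence $\nu^k$ converges to $\nu^*$.

*The primal sequence converges.* We have $(g(x^k)-g(x^*))^T(\mu^k-\mu^{k-1})=0$, and the terms with $i\notin I$ are nonnegative. For $i\in I$, we have $-\rho_k\mu_i^{k-1}g_i(x^*)=\bar a(1+o(1))$ and $1-s_i=a_i/\sqrt{1+a_i^2}$. Consequently,
$$\sum_{i\in I}\frac{\beta_i\big(\beta_i-1-o(1)\big)}{\sqrt{1+a_i^2}}\le0.$$
The denominators are bounded, so the $\beta_i$ are bounded. The ratios of the denominators tend to one, so $\sum_I\beta_i(\beta_i-1)\le o(1)$. Since $\sum_I\beta_i=q$, this sum equals $\sum_I(\beta_i-1)^2$. Thus $\beta_i\to1$, and (12) gives $x^k\to x^*$. □

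## 4 Counterexamples

In this section $h$ is again any function satisfying Assumption A0. We take $\varepsilon_k=0$, $n=p$ and $g(x)=x$. The constraint gradients are then linearly independent everywhere, so the strong-quasinormality condition of [3] holds at every point. The parameters $\rho_1>0$ and $\tau\in[0,1)$ are arbitrary.

**Definition 4.1** *A run* stalls *if $\{x^k\}$ is bounded, $\mu^k\to0$, $d(\mu^k)\to d(0)<f^*$, and there are $w\ge0$ and $\delta>0$ such that $w^Tx^k\ge\delta$ for all large $k$.*

Thus all multipliers vanish in the limit, while the late iterates and all their convex combinations stay at a positive distance from the feasible set.

We construct the iterates first and the objective function afterwards. Given sequences $\{x^k\}$ and $\{\mu^k\}$, define $W_1:=0$, $W_l:=W_{l-1}-\frac12(x^{l-1}+x^l)^T(\mu^l-\mu^{l-1})$, and
$$B(j,k):=W_j-W_k+(x^k)^T(\mu^j-\mu^k).$$
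With $m:=\min\{j,k\}$ and $D:=|j-k|$, we have
$$B(j,k)=\operatorname{sign}(j-k)\sum_{l=m+1}^{m+D}\Big(x^k-\frac{x^{l-1}+x^l}2\Big)^T(\mu^l-\mu^{l-1}). \tag{13}$$
So $B$ is a sum of contributions $B_i$, one for each component, and
$$|B_i(j,k)|\le2\max_{m\le l\le m+D}|x_i^l|\sum_{l=m+1}^{m+D}|\mu_i^l-\mu_i^{l-1}|. \tag{14}$$
If $x_i^k=-\kappa\mu_i^k$ for all $k$, then $B_i(j,k)=\frac\kappa2(\mu_i^j-\mu_i^k)^2$.

**Lemma 4.1** *Suppose that $\{x^k\}$, $\{\mu^k\}$ and $\{\rho_k\}$ satisfy Step 2 with $g(x)=x$, that $\{x^k\}$ is bounded, and that $0<\mu^k\to0$. Suppose also that:*

*(a) there are $w\ge0$ and $\delta>0$ with $w^Tx^k\ge\delta$ for all large $k$;*

*(b) there is $\kappa>0$ with $B(j,k)\ge\kappa\|\mu^j-\mu^k\|^2$ for all $j,k\ge1$.*

*Then there is a coercive convex $f$ with Lipschitz gradient such that each $x^k$ is the unique solution of the $k$-th subproblem, and this run stalls.*

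*Proof:* Following the interpolation argument of [13], let
$$Q_k(\mu):=W_k-(x^k)^T(\mu-\mu^k)+\tfrac\kappa2\|\mu-\mu^k\|^2,\qquad F:=\sup_kQ_k.$$
By (b),
$$Q_k(\mu^j)\le W_j-\tfrac\kappa2\|\mu^j-\mu^k\|^2. \tag{15}$$
Taking $j=1$ shows that $\{W_k\}$ is bounded above. So $F$ is finite and strongly convex. By (15), $F(\mu^k)=Q_k(\mu^k)=W_k$, and hence $-x^k\in\partial F(\mu^k)$.

Define $f(x):=\sup_\mu\{-x^T\mu-F(\mu)\}$. By conjugate duality [11, Chapters 11 and 12], $f$ is convex and coercive, $\nabla f$ is Lipschitz, $\nabla f(x^k)=-\mu^k$, and $d=-F$. The $k$-th subproblem is strictly convex, and its gradient at $x^k$ is $\nabla f(x^k)+\mu^k=0$.

It remains to prove $d(0)<f^*$. Letting $j\to\infty$ in (15) gives $Q_k(0)<F(0)$ for each $k$. For all large $k$ and all $s>0$, (a) gives
$$Q_k(sw)\le F(0)-s\delta+\tfrac\kappa2s^2\|w\|^2.$$
The finitely many remaining $Q_k$ are continuous, so $F(sw)<F(0)$ for small $s>0$. Therefore $d(0)<d(sw)\le f^*$. □

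Condition (a) will come from a cycle along which a constraint is violated on average although its multiplier decreases.

**Lemma 4.2** *For every $\Gamma>1$ there are an integer $q$ and $q$-periodic sequences $T_j\in\mathbb R$ and $U_j\ge1$ such that*
$$U_{j+1}=\Gamma U_jh(T_j),\qquad\sum_{j=0}^{q-1}T_j/U_j\ge1.$$
*The numbers $q$, $T_j$ and $U_j$ stay bounded when $\Gamma$ ranges over a compact subset of $(1,\infty)$.*

*Proof:* Let $\alpha_0:=-h^{-1}(\Gamma^{-2})$, $T_0:=1+\alpha_0/(\sqrt\Gamma-1)$, $U_0:=1$ and $U_1:=\Gamma h(T_0)$. Put $q:=1+\lceil\log U_1/\log\Gamma\rceil$ and $\sigma:=U_1^{1/(q-1)}\in[\sqrt\Gamma,\Gamma]$. For $1\le j<q$, set $U_j:=\sigma^{q-j}$ and $T_j:=h^{-1}(1/(\Gamma\sigma))\in[-\alpha_0,0)$. The recursion holds, and the sum is at least $T_0-\alpha_0\sum_{l\ge1}\sigma^{-l}\ge1$. □

We call the components that run through such a cycle the *trap*. Condition (b) will be enforced by adding identical *clock* components, whose multipliers decrease steadily and whose contributions to $B$ are positive.

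### 4.1 Arbitrary factors

**Theorem 4.1** *Let $\gamma>1$ and $y_0>0$. There are $p$ and a coercive convex $f:\mathbb R^p\to\mathbb R$ with Lipschitz gradient such that Algorithm 2.1 with Step 3', $\varepsilon_k=0$ and $\mu^0=(y_0,\dots,y_0)$ stalls on the problem of minimizing $f(x)$ subject to $x\le0$.*

*Proof:* Apply Lemma 4.2 with $\Gamma=\gamma$. For the trap components $i=1,\dots,q$ and $k\ge1$, set $\mu_i^k:=\lambda\gamma^{-k}U_{i+k+1}$, with $\lambda>0$ so small that $\mu_i^1<y_0$. Step 2 holds with $x_i^1:=h^{-1}(\mu_i^1/y_0)/(\rho_1y_0)$ and
$$x_i^k:=\frac{\gamma^{k-1}}{\lambda\rho_k}\,\frac{T_{i+k}}{U_{i+k}},\qquad k\ge2.$$

For $Z>0$, let $S(Z)\in(0,1)$ be the unique root of $s=h(-Zs)$. The function $S$ decreases continuously from $1$ to $0$. Define $Z_k:=\rho_ky_{k-1}^2$ and $y_k:=S(Z_k)y_{k-1}$. Add $M\ge1$ clock components with $\mu_i^k=y_k$ and $x_i^k=-y_k$. These also satisfy Step 2. Step 3' now determines $\{\rho_k\}$ recursively, independently of $M$.

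The sequence $\{C_k\}$ is bounded. For $k\ge2$, $V_k$ is a fixed positive multiple of $\gamma^k/\rho_k$. So $V_k$ is nondecreasing, and it is multiplied by $\gamma$ whenever the parameter is kept. If that happened infinitely often, $V_k$ would eventually exceed $C_k$, after which the parameter could never be kept again. Hence $\rho_{k+1}=\gamma\rho_k$ for all large $k$. It follows that $\{x^k\}$ is bounded and that (a) holds, with $w$ the indicator vector of the trap.

For large $k$ we have $Z_{k+1}=\gamma S(Z_k)^2Z_k$. Define $Z_*$ by $\gamma S(Z_*)^2=1$. The factor $\gamma S(Z)^2$ lies in $[1,\gamma]$ for $Z\le Z_*$ and in $(0,1)$ for $Z>Z_*$. Thus $\{Z_k\}$ is bounded above. The factor is then bounded away from zero, and so is $\{Z_k\}$. Consequently,
$$y_k\asymp y_k-y_{k+1}\asymp\gamma^{-k/2}.$$

For $j\ne k$, each clock component contributes $\frac12(y_j-y_k)^2\ge c\gamma^{-m}$ to $B(j,k)$. By (14), the trap contributes at least $-C\gamma^{-m}$. Choose $M$ so large that $B(j,k)\ge\gamma^{-m}$. Since $\|\mu^j-\mu^k\|^2=O(\gamma^{-m})$, condition (b) holds and Lemma 4.1 applies. □

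### 4.2 Factors close to one

To match Theorem 2.1, we may use only $O(1/(\gamma-1))$ clock components. They are too few to offset a trap that acts at every iteration. We therefore let the trap act only at widely spaced iterations. At each of these, one extra component, whose multiplier has been rising in preparation, supplies a large positive contribution to $B$.

**Theorem 4.2** *There are $\gamma_0>1$ and $C_1>0$, depending only on $h$, with the following property. If $1<\gamma\le\gamma_0$ and $p\ge C_1/(\gamma-1)$, then there are $\mu^0>0$ and a coercive convex $f:\mathbb R^p\to\mathbb R$ with Lipschitz gradient such that Algorithm 2.1 with Step 3' and $\varepsilon_k=0$ stalls on the problem of minimizing $f(x)$ subject to $x\le0$.*

*Proof:* Let $\omega:=\gamma-1$ be small, $H:=\lceil1/\omega\rceil$ and $P:=3H$, so that $2\le\gamma^H\le3$. We first work with $\rho_k=\rho_0\gamma^k$ for $k\in\mathbb Z$, and deal with Step 3' at the end. Multiples of $P$ are called *bursts*. The *window* of a burst $b$ is the range $b-H\le k\le b+H$.

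A single component satisfying Step 2 is specified by numbers $t_k$ and $Y_k>0$ with
$$Y_{k+1}=\gamma Y_kh(t_k),\qquad x^k=t_k/Y_k,\qquad\mu^{k-1}=Y_k/\rho_k. \tag{16}$$
The construction has a parameter $K\ge4$, which will be fixed in terms of $h$ alone. Constants may depend on $h$ and $K$ unless stated otherwise, but never on $\omega$.

*The trap.* Apply Lemma 4.2 with $\Gamma=\gamma^{2P-1}\in[2^5,3^6]$. For component $i=1,\dots,q$, set $t_{lP}:=T_{i+l}$ and $Y_{lP}:=U_{i+l}$ for $l\in\mathbb Z$. At all other indices set $t_k:=t_+:=h^{-1}(\gamma)\asymp\omega$. This is consistent with (16). The numbers $q$, $Y_k$ and $|x^k|$ are bounded in terms of $h$ alone.

The sum of the trap components of $x^k$ is at least one at bursts and is positive elsewhere. It is periodic in $k$, so condition (a) holds.

*Two relay components.* The first has period $2P$ in $(t_k,Y_k)$, and the second is its shift by $P$. The first component rises in the window of $0$, where we prescribe
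$$Y_0=K,\qquad x^k=1\ \ (k<0),\qquad x^0=\tfrac12,\qquad x^1=\tfrac14,\qquad x^k=0\ \ (k\ge2).$$
It falls in the window of $P$, where we prescribe
$$Y_{P+1}=K,\qquad x^k=0\ \ (k\le P),\qquad x^k=-1/K\ \ (k>P).$$
Through (16), these data determine $Y_{-H},\dots,Y_{H+1}$ and $Y_{P-H},\dots,Y_{P+H+1}$. The backward recursion is well defined because $Y\mapsto Yh(Y)$ is an increasing bijection of $(0,\infty)$.

For $-H\le k<0$ we have $0<t_k\le K$. For $P<k\le P+H$ we have $-1\le t_k<0$, because $\gamma\max_{0\le a\le1}a\,h(-a)\le1$ for small $\omega$. Now (16) can be written as
$$\frac\gamma{Y_{k+1}}=\frac1{Y_k}-x^k\varphi(t_k),\qquad\varphi(t):=\frac{h(t)-1}{t\,h(t)},\quad\varphi(0):=1,$$
and $\varphi\asymp1$ on $[-1,K]$. Since $\gamma^H\le3$, it follows that
$$Y_{-l}\asymp1/l\quad(1\le l\le H),\qquad Y_{P+l}\asymp1/l\quad(1\le l\le H+1).$$
The other values determined so far are $\asymp1$. In particular, $Y_{H+1}\asymp Y_{P-H}\asymp1$ and $Y_{P+H+1}\asymp Y_{-H}\asymp\omega$.

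Each of the two gaps between windows has $H-1$ steps, and the values of $Y$ to be joined have a ratio $\asymp1$. So each gap can be filled using a constant $t_k=O(\omega)$. The resulting component has bounded $Y_k$ and $x^k$. It satisfies $|t_k|\le C\omega$ at distance at least $H/2$ from all bursts. In every window, one relay component rises and the other falls.

*Two alternating components.* These serve only to control Step 3'. The first has $Y_0=1$, with $h(t_k)=\gamma$ for even $k$ and $h(t_k)=\gamma^{-3}$ for odd $k$. It has period two. The second is its shift by one.

*The main estimate.* Let $B'$ be the total contribution of these $q+4$ components. We claim that, for a suitable $K$,
$$B'(j,k)\ge-C\min\{1,\omega D\}^2/\rho_m. \tag{17}$$

We use two consequences of (14). First, each of these components satisfies
$$|B_i(j,k)|\le C/\rho_m, \tag{18}$$
where for the trap $C$ does not depend on $K$. To see this, note that $x_i^l$ is bounded, so it suffices to bound the total variation of $\mu_i^l$ over $l\ge m$. Trap and relay multipliers are at most $C/\rho_l$, and are monotone on a bounded number of pieces of each range of $P$ indices. Over such a range, $\rho_l$ grows by a factor of at least $8$. The alternating multipliers have increments at most $C\omega/\rho_l$. In both cases the variation is at most $C/\rho_m$.

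Second, call a component *slow* if $|t_l|\le C\omega$ on $J:=\{m,\dots,m+D\}$. If also $D\le H$, its multiplier varies by a bounded factor on $J$. Then $|x_i^l|\le C\omega/(\rho_m\mu_i^m)$ and $|\mu_i^l-\mu_i^{l-1}|\le C\omega\mu_i^m$ on $J$, so
$$|B_i(j,k)|\le C\omega^2D/\rho_m\le C(\omega D)^2/\rho_m. \tag{19}$$

If $D\ge H/2$, then (17) follows from (18). Let $1\le D<H/2$. The alternating components are always slow. If $J$ is not contained in a window, all its indices are at distance at least $H/2$ from the bursts. Then every component is slow, and (19) gives (17).

Suppose now that $J$ lies in the window of a burst $b$. For the rising relay component, $x_i^l$ is nonincreasing and $\mu_i^l$ is nondecreasing on $J$. By (13),
$$B_i(j,k)\ge\frac12\sum_{l=m+1}^{m+D}(x_i^{l-1}-x_i^l)(\mu_i^l-\mu_i^{l-1})\ge0. \tag{20}$$

If $b\notin J$, the trap is slow. The falling component contributes zero, because its $x_i^l$ is constant on $J$. So (17) holds.

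If $b\in J$, the sum in (20) includes $l=b$ or $l=b+1$. At both indices, $t_l\ge K/4\ge1$, $\mu_i^{l-1}\ge K/\rho_b$ and $x_i^{l-1}-x_i^l\ge1/4$. The rising component therefore contributes at least
$$\frac{(h(1)-1)K}{8\rho_b}.$$
The falling multiplier is at most $K/\rho_b$ in the window, so by (14) its component contributes at least $-2/\rho_b$. By (18) and $\rho_b\le3\rho_m$, the trap contributes at least $-C'/\rho_b$, where $C'$ depends only on $h$. Fix $K\ge4$ with $(h(1)-1)K/8\ge C'+2$. These contributions then have a nonnegative sum, which proves (17).

*The clock.* Add $M$ components with $\mu_i^k:=\gamma^{-k/2}$. For them $t_k=-t_-$, where $t_-:=-h^{-1}(\gamma^{-1/2})\asymp\omega$, and $x_i^k=-t_-\mu_i^k/(\rho_0\sqrt\gamma)$. Each one contributes
$$\frac{t_-\,(1-\gamma^{-D/2})^2}{2\sqrt\gamma\,\rho_m}\ge c\,\omega\min\{1,\omega D\}^2/\rho_m.$$
By (17), there is $C''$, depending only on $h$, such that $M\ge C''/\omega$ implies $B(j,k)\ge\omega^2/\rho_m$ for all $j\ne k$. For a fixed construction, $\|\mu^j-\mu^k\|^2=O(1/\rho_m)$ over $j,k\ge0$, so condition (b) holds. Since $p=M+q+4$, every $p\ge C_1/\omega$ is attained, for a suitable $C_1$.

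*Agreement with Step 3'.* In the two alternating components, replace $(x_i^k,\mu_i^k)$ by $(\lambda x_i^k,\mu_i^k/\lambda)$. This changes none of $t^k$, $B$ and $C_k$, and (b) persists with a suitable $\kappa$. For large $\lambda$ we have $\max\{V_k,C_k\}=\lambda t_+$ for every $k\ge0$. So the progress test of Step 3' always fails.

Start the run at the index $k_1=H+1$, where all components have $t_i=O(\omega)$. Step 3' requires the first two penalty parameters to be equal, so we replace $\rho_{k_1}$ by $\gamma\rho_{k_1}$. For small $\omega$, the intermediate value theorem gives $t_i'$ with $t_i'h(t_i')=\gamma t_ih(t_i)$. With the initial multipliers $\mu_i^{k_1}/h(t_i')$, Step 2 holds at the first iteration with the same pair $(x^{k_1},\mu^{k_1})$.

Finally, choose $\rho_0$ to obtain the prescribed initial penalty parameter, renumber the iterations from one, and apply Lemma 4.1. □

Theorems 2.1, 4.1 and 4.2 combine as follows.

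**Corollary 4.1** *Consider Algorithm 2.1 with Step 3' and exact subproblems. Let $p(\gamma)$ be the least number of constraints of a problem that satisfies Assumption A1 and that some run does not solve. Then $p(\gamma)$ is finite for every $\gamma>1$, and*
$$p(\gamma)\asymp\frac1{\gamma-1}\qquad\text{as }\gamma\to1^+,$$
*with constants depending only on $h$.*

## 5 Conclusions

The assumption of primal convergence in the analysis of the hyperbolic method in [3] cannot simply be dropped, even for a convex objective with bound constraints. For convex problems with a Slater point and accurately solved subproblems, it can be replaced by a restriction that the user controls, at the price of averaging the primal iterates. A growth factor $1+c/p$ is safe, and the order $1/p$ cannot be improved for any function in the class. Thus, for these methods, caution in updating the penalty parameter is needed for convergence itself, and not only for the conditioning of the subproblems. Step 3'' enforces it without reference to $p$.

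Our rates are asymptotic. The counterexamples use specially constructed objective functions, and we do not claim that they explain the numerical failures reported in [3]. Theorem 3.1 shows that structured problems can tolerate much larger factors. We do not know whether any bound on $\gamma$ is needed for linear programs, or whether Theorem 3.1 extends to convex quadratic programs. The practical performance of Step 3'' also remains to be tested.

## References

[1] E. G. Birgin, R. A. Castillo, and J. M. Martínez. Numerical comparison of augmented Lagrangian algorithms for nonconvex problems. *Computational Optimization and Applications*, 31:31–55, 2005.

[2] E. G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

[3] E. G. Birgin, G. Haeser, N. Maculan, and L. Mallma Ramirez. On the global convergence of a general class of augmented Lagrangian methods. *Optimization Online*, May 2024.

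[4] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[5] C. Kanzow and D. Steck. An example comparing the standard and safeguarded augmented Lagrangian methods. *Operations Research Letters*, 45:598–603, 2017.

[6] L. Mallma Ramirez, N. Maculan, A. E. Xavier, and V. L. Xavier. Dislocation hyperbolic augmented Lagrangian algorithm for nonconvex optimization. *RAIRO - Operations Research*, 57:2941–2950, 2023.

[7] L. Mallma Ramirez, N. Maculan, A. E. Xavier, and V. L. Xavier. Dislocation hyperbolic augmented Lagrangian algorithm in convex programming. *An International Journal of Optimization and Control: Theories & Applications*, 14:147–155, 2024.

[8] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.

[9] L. C. Matioli and C. C. Gonzaga. A new family of penalties for augmented Lagrangian methods. *Numerical Linear Algebra with Applications*, 15:925–944, 2008.

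[10] R. A. Polyak. Lagrangian transformation and interior ellipsoid methods in convex optimization. *Journal of Optimization Theory and Applications*, 164:966–992, 2015.

[11] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[12] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1:97–116, 1976.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[14] P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Mathematical Programming*, 56:301–319, 1992.

[15] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5:525–551, 1995.

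[16] A. E. Xavier. *Penalização hiperbólica*. PhD thesis, COPPE-UFRJ, Rio de Janeiro, 1992.
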